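# Graph-Structured Crawling: Short Proofs of Impossibility and Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the limits of crawling, in which an algorithm tracks changing objects by querying them one at a time. Bateni, Chen, Esfandiari, and Tavakkol proved that an update process can be fully learnable in the long run and still hold every crawler to a vanishing average reward for polynomially many rounds. We give a simpler proof. Our process repeats a single random word, and we analyze it by deleting one update. For $n$ objects, this bounds the expected average reward by $2/n$ for $2^n$ rounds, and the order $1/n$ is optimal for processes with one update per step. We then turn to their second theorem, that selecting the best object in the latent Bernoulli process model is #P-complete, and replace its chain of four reductions with a single reduction.

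## 1 INTRODUCTION

A crawler maintains copies of objects that change over time, such as web pages or the opening hours shown on a map. These changes are often related. When one park moves to its winter schedule, for example, nearby parks tend to do the same. A crawler that has learned such patterns can direct its queries to the objects that have just changed.

Bateni et al. [4] formalized this setting as graph-structured crawling. Their main negative result [4, Theorem 4.1] says that a pattern may be learnable in exponential time and yet useless at every polynomial horizon. Their proof divides the objects into groups and time into phases. A random map on bit strings drives the phases, and random permutations order the updates within them. A birthday estimate then rules out early repetition, and recent and old updates are bounded separately.

In this note, we prove the theorem without any of these devices. We contribute the following:

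- We prove the impossibility result using a random word repeated forever. The lower bound consists of one independence observation and a geometric series. The same observation also handles adaptively chosen query times.
- We prove the other theorem of that paper [4, Theorem 5.1] by encoding the number of vertex covers of a graph in a single posterior probability.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the main proof, which uses no outside result. Section 5 treats the latent Bernoulli process model, and Section 6 closes the note.

## 2 RELATED WORK

Cho and Garcia-Molina [6] analyzed refresh policies for pages that change according to Poisson processes. Azar et al. [3] gave efficient near-optimal policies for known change rates, and Upadhyay et al. [11] studied how to learn the rates while crawling. Avrachenkov and Borkar [2] considered content whose value decays exponentially.

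The closest work is that of Bateni et al. [4], which contains the only earlier proofs of the two theorems that we know of. From their impossibility proof we keep two ideas: fixing random choices in advance so that the schedule eventually repeats, and learning it by watching one object at a time. Comparing a run with one in which the hidden target is absent is a standard lower-bound technique, used for unstructured search by Bennett et al. [5] and for bandits by Auer et al. [1]. Extracting a fixed hard input from a random one is the averaging argument of Yao [13].

The latent Bernoulli process model is a two-layer noisy-OR network of the kind studied by Heckerman [8]. Cooper [7] and Roth [10] established the hardness of inference in Bayesian networks. Our reduction takes the vertex cover encoding and the binary search against a reference object from [4]. It shortens their argument with a familiar device from counting complexity, an extra variable that satisfies all constraints at once.

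## 3 GRAPH-STRUCTURED CRAWLING

We begin by recalling the model of [4].

*Updates.* There is a set $V$ of $n$ objects. Their update times have an arbitrary joint distribution and do not depend on the crawler.

*Crawling.* In round $i$, at time $t_i$, the crawler queries an object $v_i$. It observes whether $v_i$ has been updated since it was last queried, or since time $0$ if this is its first query. An update at time $t_i$ is visible to this query. The crawler may be adaptive, randomized, and computationally unbounded. As in the proof in [4], we take $t_i=i$. Section 4.1 removes this assumption.

*Reward.* We say that an update is *detected* by the first query to its object made at or after the time of the update. The freshness reward with $f(t)=e^{-t}$ is

$$
r_i=\begin{cases} e^{-(t_i-s)} & \text{if the earliest update detected by query } i \text{ occurred at time } s,\\ 0 & \text{if query } i \text{ detects no update.}\end{cases}\tag{1}
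$$

The average returns are $\mathsf{AR}_T=\frac1T\sum_{i=1}^T r_i$ and $\mathsf{AR}_\infty=\liminf_{T\to\infty}\mathsf{AR}_T$.

The second case of (1) is implicit in [4], and the theorem requires it. Read literally, equation 4 of that paper would pay $f(0)=1$ for an unchanged object. Querying one object forever would then earn at least $1/e$ per round against every process.

## 4 AN IMPOSSIBILITY RESULT

In this section, we prove Theorem 4.1 of [4] in a quantitative form. As in the original proof, the finite-horizon bound applies to every crawler, and the limiting return is attained by a crawler that learns the process.

We also keep the property that exactly one object is updated at each step. A crawler that knew the schedule would therefore earn $1$ in every round, so all of the loss comes from having to learn. Without this property, a process that is merely silent for $2^n$ steps would fit the wording of the theorem.

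**Theorem 4.1.** *For all integers $n,L\ge1$, there is a process over $n$ objects, with exactly one update at each positive integer time, such that:*

*(a) every crawler has $\mathbb E[\mathsf{AR}_T]<2/n$ for all $T\le L$;*

*(b) a deterministic crawler that is given only $n$ and $L$ earns reward $1$ in all but at most $n(L+2)$ rounds, on every realization.*

*In particular, for $L=2^n$, every crawler has $\mathbb E[\mathsf{AR}_T]=o(1)$ for every polynomial $T=T(n)$, while the crawler in (b) has $\mathbb E[\mathsf{AR}_\infty]=1$.*

*Proof.* Draw $X_1,\dots,X_L$ independently and uniformly from $V$, and repeat this word by setting $X_{s+L}=X_s$. At time $s$, update the object $X_s$. We call this *update $s$*.

**Step 1: Proof of (a).** Fix $s\le t\le L$. Run the crawler a second time, with the same coins, on the process with update $s$ deleted. Let $u$ be the object it queries at time $t$ in this run. Since $t\le L$, the object $u$ is determined by the coins and the letters of the word other than $X_s$. Hence $\Pr[u=X_s]=1/n$.

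The deletion changes no observation made before update $s$ is detected. So if the real query at time $t$ detects update $s$, the two runs have the same history before time $t$, and $u=v_t=X_s$. Therefore

$$
\mathbb E[r_t]\le\sum_{s=1}^{t}e^{-(t-s)}\Pr[\text{query } t \text{ detects update } s]\le\frac1n\sum_{d\ge0}e^{-d}<\frac2n .
$$

Averaging over $t\le T$ gives (a).

**Step 2: Proof of (b).** Query each object $v$ in turn for $L+1$ consecutive rounds. The last $L$ of these observations cover a full period and reveal exactly which letters equal $v$. After $n(L+1)$ rounds the word is known.

From then on, query $X_t$ at each time $t$. Every new update is detected as it occurs, so the reward is $1$ unless the query also detects an update left over from the first $n(L+1)$ rounds. This happens at most once per object. □

The proof of the theorem is complete. The following remarks and Section 4.1 are supplements.

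*Tightness.* Against any process with one update per step, choosing a uniformly random object and querying it forever earns exactly $1/n$ per round in expectation. The bound in (a) is thus optimal up to a factor of $2$.

*A deterministic process.* For a given crawler, one fixed word works for all polynomial horizons at once. Let $L=2^n$ and $m=\lfloor\sqrt n\rfloor$. By (a) and averaging, some word satisfies $\sum_{j=0}^m\mathbb E[\mathsf{AR}_{2^j}]<2(m+1)/n$, where the expectation is now over the coins alone. If $T\le 2^j<2T$, then $\mathsf{AR}_T\le2\mathsf{AR}_{2^j}$. This word therefore gives $\mathbb E[\mathsf{AR}_T]<4(m+1)/n=o(1)$ for all $T\le2^m$.

*An unknown period.* The learner can do without knowing $L$. For $j=1,2,\dots$, restart it in round $(j!)^2$ with $j!$ in place of $L$. Once $j\ge L$, the number $j!$ is a period, so by Step 2 the $j$-th run has at most $n(j!+2)$ rounds with reward below $1$. The first $T$ rounds thus contain at most $(L!)^2+O(n\sqrt T)$ such rounds, and $\mathsf{AR}_\infty=1$.

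### 4.1 Adaptive Query Times

The model of [4] also permits the crawler to choose its query times, although the proof there uses one query per step. Deleting an update handles this case too, with no restriction on the spacing of the queries. The period may now depend on the crawler, as the order of quantifiers in [4, Theorem 4.1] allows. Part (b) is unaffected, since it holds for every $L$.

**Proposition 4.2.** *Suppose that a crawler chooses real query times $0\le t_1<t_2<\cdots$ adaptively. For some $L$, the process of Theorem 4.1 gives $\mathbb E[\mathsf{AR}_T]\le5/n$ for all $T\le2^n$.*

*Proof.* First let all of $X_1,X_2,\dots$ be independent and uniform, and stop the crawler after $T$ queries. For a fixed $s$, give each query at a time $t_i\ge s$ the weight $e^{-(t_i-s)}$. Let $W_s$ be the total weight. Let $R_s$ be the weight of the query that detects update $s$, or $0$ if there is none. Then $\sum_{i\le T}r_i\le\sum_sR_s$, and summing a geometric series for each query gives $\sum_sW_s\le2T$.

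Condition on the coins and on all letters except $X_s$. In the run with update $s$ deleted, order the objects by their first query at or after time $s$. Let $w_1\ge\dots\ge w_n$ be the weights of these queries, where objects with no such query come last and have weight $0$. The position $J$ of $X_s$ in this order is uniform. The two runs make the same queries at the same times, up to and including any query that detects update $s$. Hence

$$
R_s=w_J,\qquad W_s\ge w_1+\dots+w_J\ge\frac Jn\sum_{j=1}^n w_j .
$$

Averaging over $J$ and removing the conditioning gives $\mathbb E[R_s]\le\frac2n\mathbb E[W_s]$. Summing over $s$ gives $\mathbb E[\mathsf{AR}_T]\le4/n$.

Finally, choose $L$ with $\Pr[t_{2^n}>L]\le1/n$. Outside this event, replacing the sequence by the repetition of its first $L$ letters leaves the first $2^n$ rewards unchanged. Since rewards lie in $[0,1]$, the bound grows by at most $1/n$. □

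## 5 LATENT BERNOULLI PROCESS MODEL

We next recall the specific model introduced in [4].

*Latent arrivals.* At each positive integer time $t$, each object $u$ *fires* with probability $\lambda_u(t)$. A firing of $u$ reaches $v$ with probability $w(u\to v)$, where $v=u$ is allowed. All of these choices are independent. An object is updated at time $t$ exactly when some firing at time $t$ reaches it.

*Observation and reward.* Both equal $r(v,t)$, the indicator that a query to $v$ at time $t$ detects an update.

### 5.1 Hardness Result

An instance of SelectBestObject (SBO) consists of the weights, the rates up to time $T+1$, and the queries $v_t$ and observations $r(v_t,t)$ for $t\in[T]$. The parameters are rationals written in binary, and the observations have positive probability. The task is to output an element of

$$
\arg\max_{v\in V}\ \mathbb E\left[r(v,T+1)\mid r(v_t,t),\ t\in[T]\right].
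$$

Since the output is an object, #P-completeness here means equivalence to a #P-complete function under polynomial-time Turing reductions. We start from the same classical fact as [4]: computing the number of vertex covers of a given graph is #P-complete under such reductions [9, 12].

**Theorem 5.1.** *SBO is #P-complete. It remains so when all weights lie in $\{0,1\}$ and all observations equal $1$.*

*Proof.* **Step 1: Hardness.** Let $G=(U,E)$ be a graph with $k$ vertices, at least one edge, and $C$ vertex covers. Given an integer $0\le K\le2^k$, we decide whether $C\le K$ with one call to SBO.

The objects are the vertices, the edges, and two more objects $a$ and $b$. Give weight $1$ to the loops $a\to a$ and $b\to b$, and to the arcs entering each edge from its two endpoints and from $a$. All other weights are $0$. At time $1$, each object of $U\cup\{a\}$ fires with probability $1/2$, and $b$ fires with probability $2^k/(2^k+K+\frac12)$. All other rates are $0$. In $T=|E|$ rounds, each edge is queried once, with observation $1$.

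These observations say exactly that $a$ fired or the vertices that fired form a vertex cover. Of the equally likely firing patterns of $U\cup\{a\}$, they leave $2^k$ in which $a$ fired and $C$ in which it did not. They are independent of the firing of $b$. The conditional expected rewards of $a$ and $b$ are therefore

$$
\frac{2^k}{2^k+C}\qquad\text{and}\qquad\frac{2^k}{2^k+K+\frac12}.
$$

Every other object has reward $0$, because vertices are never updated and edges have not been updated since they were queried. Thus SBO returns $a$ if $C\le K$, and $b$ otherwise. Binary search on $K$ finds $C$ with $O(k)$ calls.

**Step 2: Membership.** Given any instance, let $D$ be the product of the denominators of its parameters. Each of its polynomially many Bernoulli variables can be generated from an independent uniform element of $[D]$. Let $Z_v$ count the tuples of such elements that produce the given observations and $r(v,T+1)=1$. A tuple has polynomial length and can be checked in polynomial time, so $Z_v$ is a #P function of the instance and $v$. The conditional expected rewards are proportional to the numbers $Z_v$, so $|V|$ oracle calls identify a best object. □

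## 6 CONCLUSION

We gave short proofs of both theorems of Bateni et al. [4]. The impossibility result follows from a repeated random word: during the first period, a query detects any given update with probability at most $1/n$, while watching each object for a full period reveals the whole schedule. The hardness result follows from one extra latent cause, whose posterior probability determines the number of vertex covers.
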